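# Compact linear formulations cannot match length-bounded cuts under general edge lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to bound distances in an integer program is to require that every length-bounded cut be crossed. For low-diameter clusters ($k$-clubs), this gives the cut-like formulation of Salemi and Buchanan, which has exponentially many inequalities. When distances count hops, a polynomial-size flow formulation is at least as strong. We show that this fails for general edge lengths. There are $n$-vertex series-parallel graphs, with lengths written in binary, on which every linear or second-order cone formulation that is at least as strong as the cut-like formulation has size $2^{\Omega(n^{1/32})}$. The bound is unconditional and allows arbitrary auxiliary variables. It also applies to exact formulations of the length-constrained shortest path problem with 0-1 costs, although a simple dynamic program solves that problem in polynomial time. Semidefinite constraints change the answer: every $n$-vertex graph with nonnegative real edge lengths has a semidefinite formulation of size $2^{O(\log^3 n)}$ that is at least as strong as the cut-like formulation.

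**Keywords:** $k$-club; length-bounded cut; distance constraint; extended formulation; nonnegative rank; semidefinite programming

## 1 Introduction

Models for clustering, districting and network design often ask that the selected vertices be joined by short paths. The basic example is the $k$-club. Salemi and Buchanan (2020) formulate it using length-bounded separators.

**Definition 1** ($k$-club). *In an edge-weighted graph $G=(V,E)$, a set $K\subseteq V$ is a $k$-club if $\operatorname{diam}(G[K])\le k$.*

**Definition 2** (Length-$k$ separator). *A set $S\subseteq V\setminus\{a,b\}$ is a length-$k$ $a,b$-separator if $\operatorname{dist}_{G-S}(a,b)>k$.*

Their *cut-like formulation* imposes

$$x_a+x_b\le 1+x(S) \tag{1}$$

for all nonadjacent vertices $a,b$ and all length-$k$ $a,b$-separators $S$. It is strong, it performs well in computations, and it remains correct under arbitrary edge lengths. However, it has exponentially many inequalities, and separating them is NP-hard already for five hops.

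Can auxiliary variables give the same strength at polynomial size? The hardness of separation does not settle this, because the new formulation is allowed to be stronger. Indeed, under hop-based distances, flows in a layered graph suffice for every $k$ (Proposition 1). That construction needs one layer per distance value, so it is only pseudopolynomial for general lengths.

We show that the exponential size cannot be avoided by linear or second-order cone programming, but can be avoided by semidefinite programming. Call a formulation *cut-strong* if its continuous relaxation contains every $k$-club and implies every inequality (1).

**Theorem 1.** *For infinitely many $n$, there are an $n$-vertex series-parallel graph with nonnegative integer edge lengths and a bound $k$, all of polynomial bit length, such that every cut-strong formulation with $r$ semidefinite blocks of order at most $D$ satisfies*

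$$D+\log r=\Omega(n^{1/32}).$$

*In particular, every cut-strong linear or second-order cone formulation has size $2^{\Omega(n^{1/32})}$.*

**Theorem 2.** *For every $n$-vertex graph with nonnegative real edge lengths and every $k\ge0$, there exists a cut-strong formulation with $2^{O(\log^3 n)}$ semidefinite blocks of order at most $n+1$.*

Theorem 1 concerns formulations that imply (1) exactly. It does not hold if a small violation is allowed (Remark 2). Theorem 2 bounds the size of a formulation and makes no claim about the time needed to construct it.

### 1.1 Preliminaries

Let $n=|V|$ and $m=|E|$. Edge lengths $w_e$ are nonnegative, and edges longer than $k$ are deleted. A path is *short* if its length is at most $k$. We identify a path with its vertex set, and write $x(S)=\sum_{v\in S}x_v$. Logarithms are base 2.

Let $\mathrm{CLUB}_k(G)$ be the convex hull of the characteristic vectors of the $k$-clubs. Let $\mathrm{CUT}_k(G)$ be the set of $x\in[0,1]^V$ that satisfy (1).

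**Definition 3.** *An $(r,D)$-formulation of $Q\subseteq[0,1]^V$ expresses $Q$ as an affine image of*

$$\{(Y_1,\dots,Y_r)\in L \mid Y_1,\dots,Y_r\succeq0\},$$

*where $L$ is an affine space and each $Y_j$ is a symmetric matrix of order at most $D$. It is cut-strong if $\mathrm{CLUB}_k(G)\subseteq Q\subseteq\mathrm{CUT}_k(G)$.*

The case $D=1$ describes linear programs with $r$ inequalities. The case $D=2$ covers second-order cone programs whose cones have total dimension $O(r)$, since such cones split into three-dimensional ones (Ben-Tal and Nemirovski, 2001). Equations are not counted, and coefficients may be arbitrary reals. The definition applies to the continuous relaxation of a mixed-integer model, whichever variables are declared integer.

### 1.2 Related Work

Layered graphs for hop constraints go back to Gouveia (1998); see also Botton et al. (2013). Veremyev et al. (2015) give a pseudopolynomial formulation for weighted distances. Length-bounded cut inequalities are also used in network design (Chimani and Spoerhase, 2015; Arslan et al., 2020).

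Exponential lower bounds on extended formulations are known for many polytopes (Fiorini et al., 2015; Rothvoß, 2017), including knapsack polytopes (Pokutta and Van Vyve, 2013; Pelleriti and Pokutta, 2026). Such bounds concern a prescribed polytope or approximation guarantee, and do not rule out a small formulation that merely implies (1). For example, a knapsack constraint is a length bound on a chain of two-way choices. Yet Bazzi et al. (2017) give a linear formulation of size $n^{O(\log n)}$ that implies all of its uncapacitated cover inequalities, using the monotone circuits of Beimel and Weinreb (2006). Our graphs add one level of parallel composition to such chains. To our knowledge, no superpolynomial lower bound was known for cut-strong formulations.

The matrices that we study have the form "number of crossings minus one." Hrubeš (2012) related such matrices to monotone formulas, and Göös et al. (2018) proved exponential bounds for some of them. Fawzi and Parrilo (2013) proved exponential bounds for semidefinite formulations of the cut polytope with blocks of fixed order.

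Our proofs borrow several ideas.

- Lemma 2 combines a density-increment partition (cf. Göös et al., 2016) with Janson's inequality, as in work on robust sunflowers (Rossman, 2014).
- Lemma 4 adapts the rank method for monotone span programs (Razborov, 1990; Pitassi and Robere, 2018; de Rezende et al., 2020). The last paper also encodes pebbling with exponentially large weights.
- The functional in Section 3.4 comes from Buresh-Oppenheim et al. (2002) and de Rezende et al. (2020).
- Section 4 uses comparison by hashing (Nisan, 1993) and the coordinate-by-coordinate argument of the sum-check protocol (Lund et al., 1992).

### 1.3 Our Contributions

In Section 2, we reduce the question to factorizations of a slack matrix and recall why small integer lengths are easy.

In Section 3, we prove Theorem 1. The usual tools cannot give this result. The support of the slack matrix is covered by $\binom n2$ rectangles, and adding $1/\mathrm{poly}(n)$ to every entry makes its nonnegative rank quasi-polynomial. We instead use the zero entries to charge each term of a factorization to a small part of the graph, and then argue by exact linear algebra. As consequences, we obtain exponential bounds for constrained shortest paths with 0-1 costs and for monotone formulas that test weighted distances.

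In Section 4, we prove Theorem 2. Together, the two theorems show that semidefinite formulations can be superpolynomially smaller than linear and second-order cone formulations for enforcing length-bounded cuts. Section 5 concludes.

## 2 The Slack Matrix

For nonadjacent vertices $a$ and $b$, define

$$M_{ab}(P,S):=|P\cap S|-1,$$

where $P$ ranges over short $a,b$-paths and $S$ over length-$k$ $a,b$-separators. An *$(r,D)$-factorization* of this matrix is an identity

$$M_{ab}(P,S)=\sum_{j=1}^r\langle Y_j(P),Z_j(S)\rangle$$

with positive semidefinite factors of order at most $D$. The next lemma is the standard factorization theorem in our setting (Yannakakis, 1991; Gouveia et al., 2013).

**Lemma 1.**

1. *A cut-strong $(r,D)$-formulation gives an $(r+1,D)$-factorization of every $M_{ab}$.*
2. *If every $M_{ab}$ has an $(r,D)$-factorization, then there is a cut-strong $(O(n^2(r+n)),D)$-formulation.*

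*Proof.* For the first claim, restrict each block to the sum of the ranges of its feasible values. The formulation is then strictly feasible. By conic duality, the nonnegative affine function $1+x(S)-x_a-x_b$ equals $\sum_j\langle Y_j,Z_j(S)\rangle+z_0(S)$ on $L$, with $Z_j(S)\succeq0$ and $z_0(S)\ge0$. Every short path is a $k$-club. Evaluating at a preimage of its characteristic vector gives the factorization.

For the second claim, take $x\in[0,1]^V$. For each pair $a,b$, introduce $Y_j\succeq0$, $y\in\mathbb R^V_+$ and $y_0\ge0$, and impose

$$1+x(S)-x_a-x_b=\sum_j\langle Y_j,Z_j(S)\rangle+y(S)+y_0\qquad\forall S.$$

These equations imply (1). Now let $K$ be a $k$-club. If $a,b\in K$, choose a short $a,b$-path $P$ in $G[K]$, and set $Y_j=Y_j(P)$, $y_0=0$, and $y$ equal to the characteristic vector of $K\setminus P$. Otherwise, set $Y_j=0$, $y=x$ and $y_0=1-x_a-x_b$. In both cases the equations hold. □

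The following known fact is the dual form of the layered flow formulation. We reuse its notation in Section 4.

**Proposition 1** (folklore). *If the lengths and $k$ are integers, then there is a cut-strong linear formulation of size polynomial in $n$ and $k$.*

*Proof.* Let $\ell(v)$ be the length of $P$ from $a$ to $v$. Let $\delta(v)=\min\{\operatorname{dist}_{G-S}(a,v),k+1\}$, with $\delta(v)=k+1$ for $v\in S$. Call $v\in P$ *early* if $\ell(v)<\delta(v)$. Then $b$ is early and $a$ is not. If $P$ steps from a vertex $u$ that is not early to an early vertex $v$, then $v\in S$. So each term of

$$M_{ab}(P,S)=\sum_{(u,v)\text{ on }P}\big(\mathbf 1[v\in S]+\mathbf 1[u\text{ early}]-\mathbf 1[v\text{ early}]\big)$$

is nonnegative. A term depends on $P$ only through $(u,v,\ell(u))$. This gives a $(2m(k+1),1)$-factorization, and Lemma 1 applies. □

## 3 The Lower Bound

In this section, we construct graphs $G_h$ with $\Theta(h^{32})$ vertices and prove the following theorem. By Lemma 1, it implies Theorem 1. Throughout, $h$ is a sufficiently large integer and $d:=\lfloor h/6\rfloor$.

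**Theorem 3.** *For the terminals $a,b$ of $G_h$, the matrix $M_{ab}$ has no $(r,D)$-factorization with $D+\log r\le d/4$.*

The graph is a series of blocks. Section 3.2 shows that each term of a small factorization vanishes unless the path meets the separator in one of a few specified blocks. Section 3.3 turns this into a low-degree identity, and Section 3.4 shows that no such identity exists.

### 3.1 The Graphs

**The pyramid.** The blocks are indexed by the nodes of a pyramid with $h$ rows. Its nodes are the pairs $(i,j)$ with $1\le j\le i\le h$. For $i<h$, node $(i,j)$ has arcs to its *children* $(i+1,j)$ and $(i+1,j+1)$. Node $(1,1)$ is the *apex*.

There are $\nu=h(h+1)/2$ nodes and $A=h(h-1)$ arcs. Fix an order of the nodes. Number the arcs $1,\dots,A$ row by row from the apex, so that the arcs $\mathrm{out}(v)$ leaving a node have larger numbers than the arcs $\mathrm{in}(v)$ entering it. Set

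$$N=2^{h^2},\qquad B=h^2(A+2)<h^4,\qquad \kappa=h^{10},\qquad k=2^B-N,$$

and let $q$ be a prime with $h^8\le q\le2h^8$.

**Lanes and blocks.** A *lane* is a chain of $B$ diamonds. Diamond $j\in\{0,\dots,B-1\}$ joins two consecutive junction vertices by two parallel two-edge paths, with middle vertices $(j,0)$ and $(j,1)$. The edge entering $(j,1)$ has length $2^j$, and all other edges have length zero. A path through the lane therefore spells a $B$-bit number, which is also its length. The first junction is the lane's *gate*.

A *block* consists of lanes indexed by $[2\kappa]\times\mathbb F_q^2$, attached in parallel to two end vertices by edges of length zero. The graph $G_h$ joins $\nu$ blocks in series from $a$ to $b$, one for each node of the pyramid. It is series-parallel and has $\Theta(\nu\kappa q^2B)=\Theta(h^{32})$ vertices. An $a,b$-path chooses one lane and one number in each block, and its length is the sum of the numbers.

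**Rules.** For distinct nonnegative integers $z$ and $y$, let $\operatorname{lead}(z,y)$ be the most significant bit position in which they differ. Given a threshold $y$ with bits $y[i]$, we delete vertices from a lane according to one of the following rules.

- *Exact:* delete $(i,1-y[i])$ for every $i$. Only the number $y$ survives.
- *Closed:* delete the gate. Every path through the lane meets exactly one deleted vertex.
- *Level $j$:* if $y[j]=0$, delete $(j,0)$ and $(i,1-y[i])$ for every $i>j$; if $y[j]=1$, delete the gate. The surviving numbers are exactly the $z>y$ with $\operatorname{lead}(z,y)=j$.

Under every rule, all surviving numbers are at least $y$.

**Paths.** Let $T=\{t\in\mathbb Z_+^\nu\mid\sum_vt_v=N-1\}$. For $t\in T$ and $\alpha\in\{0,\dots,N-1\}^A$, define

$$z_v(t,\alpha)=t_vN^{A+1}+\sum_{e\in\mathrm{out}(v)}\alpha_eN^e+\sum_{e\in\mathrm{in}(v)}(N-1-\alpha_e)N^e. \tag{2}$$

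This is a base-$N$ expansion in which digit $e$ occupies bits $eh^2$ to $(e+1)h^2-1$. Observe that $\sum_vz_v(t,\alpha)=k$.

For $\sigma\in[2\kappa]^\nu$ and $\pi\in(\mathbb F_q^2)^\nu$, let $P(\sigma,t;\pi,\alpha)$ be the short path that uses lane $(\sigma_v,\pi_v)$ and number $z_v(t,\alpha)$ in block $v$.

**Separators.** A *labeling* $\lambda$ assigns to each pair $(v,s)$, with $s\in[2\kappa]$, one of the $B+1$ rules "closed" and "level $j$." Let $p\in(\mathbb F_q^2)^\nu$ and $\beta\in\{0,\dots,N-1\}^A$. Give block $v$ the threshold

$$y_v=z_v(t,\beta)+\mathbf 1[v\text{ is the apex}].$$

Define $S(\sigma,t,\lambda;p,\beta)$ by applying the following rule to each lane $(s,\pi_v)$ of block $v$:

- if $s\ne\sigma_v$, the rule $\lambda(v,s)$;
- if $s=\sigma_v$ and $\pi_v=p_v$, the exact rule;
- if $s=\sigma_v$ and $\pi_v-p_v$ is a nonzero multiple of $(1,j)$ with $0\le j<B$, the rule "level $j$";
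- otherwise, the closed rule.

The thresholds sum to $k+1$, so this set is a length-$k$ $a,b$-separator.

### 3.2 Charging Each Term to a Few Blocks

We first show how to reroute a path so that, outside a few blocks, it meets the separator only once.

**Definition 4** (Detour). *Fix $(\sigma,t,\lambda)$ and a set $I$ of fewer than $d$ nodes. Let $u$ be the first node outside $I$. A pair $(\sigma',t')\in[2\kappa]^\nu\times T$ is an $I$-detour if:*

1. *$\sigma'_v=\sigma_v$ and $t'_v=t_v$ for $v\in I$, while $\sigma'_v\ne\sigma_v$ for $v\notin I$;*
2. *$\lambda(u,\sigma'_u)$ is the closed rule; and*
3. *for $v\notin I\cup\{u\}$, we have $t'_v>t_v$, and $\lambda(v,\sigma'_v)$ is the rule "level $(A+1)h^2+\operatorname{lead}(t'_v,t_v)$."*

Consider an $I$-detour and any $(\pi,\alpha)$ and $(p,\beta)$. In the blocks of $I$, the path $P(\sigma',t';\pi,\alpha)$ coincides with $P(\sigma,t;\pi,\alpha)$. Outside these blocks, it meets $S(\sigma,t,\lambda;p,\beta)$ in exactly one vertex, a gate in block $u$. Indeed, in every other block its top digit exceeds that of the threshold, and its lane has the matching level.

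**Lemma 2.** *Let $D\le d$, and assign a subspace $W(\sigma,t)\subseteq\mathbb R^D$ to every $(\sigma,t)$. Choose $\sigma$, $t$ and $\lambda$ independently and uniformly. With probability at least $1-3\cdot2^{D-d}$, there is a set $I$ with $|I|<d$ such that*

$$W(\sigma,t)\subseteq\sum_{I\text{-detours }(\sigma',t')}W(\sigma',t').$$

*Proof.* We handle the three random choices in turn.

*The choice of $\sigma$.* Fix $t$, and write $U(F)=\sum_{\sigma\in F}W(\sigma,t)$ for $F\subseteq[2\kappa]^\nu$. A *bundle at $t$* is a nonempty set $F$, together with a set $I$ of fewer than $d$ nodes on which all members of $F$ agree, such that:

(i) for every $J$ disjoint from $I$, at most $\kappa^{-|J|}|F|$ members take any prescribed values on $J$; and

(ii) every proper subspace of $U(F)$ contains $W(\sigma,t)$ for at most half of the members $\sigma$.

The *kernel* of the bundle is the set $I$ with the common values on it.

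Every set $X$ with $|X|>2^{D-d}(2\kappa)^\nu$ contains a bundle. To see this, maximize $|F|\,\kappa^{|I|}\,2^{-\dim U(F)}$ over all $I$ and all nonempty $F\subseteq X$ whose members agree on $I$. Maximality gives (i) and (ii). Comparison with the pair $(X,\emptyset)$ gives

$$(2\kappa)^{\nu-|I|}\kappa^{|I|}\ge2^{-D}|X|>2^{-d}(2\kappa)^\nu,$$

so $|I|<d$. Removing bundles repeatedly, we fix for each $t$ a family of disjoint bundles that misses at most a $2^{D-d}$ fraction of all $\sigma$.

*The choice of $t$.* For a set $I$ and the node $u$ of Definition 4, let $\eta_I\in\mathbb Z^\nu$ equal $0$ on $I$, equal $1$ outside $I\cup\{u\}$, and have coordinate sum zero. Call a bundle $F$ at $t$ *covered* if $U(F)$ lies in the sum of the spaces of the bundles with the same kernel at the points $t+s\eta_I\in T$, $s\ge1$.

Fix a kernel and a line in direction $\eta_I$. At most $D$ points of the line carry an uncovered bundle with this kernel. This is because, when the line is scanned backwards, each such point increases the dimension of the sum of the spaces seen so far.

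The first point of $T$ on any such line has a zero coordinate. For each $v$, the fraction of $T$ with $t_v=0$ is $(\nu-1)/(N+\nu-2)\le\nu/N$. So at most $\nu^2|T|/N$ lines meet $T$. There are at most $(2\kappa\nu+1)^d$ kernels. Hence the probability that $t$ carries any uncovered bundle is at most

$$(2\kappa\nu+1)^d\,D\,\nu^2/N=2^{O(h\log h)-h^2}\le2^{-d}.$$

*The choice of $\lambda$.* Now fix $(\sigma,t)$ in a covered bundle with node set $I$. Choose at most $D$ bundles with the same kernel, at points $t+s\eta_I$ with $s\ge1$, whose spaces sum to a space containing $W(\sigma,t)$. It suffices to show that, with probability at least $1-2^{-d}$, the space of each chosen bundle is spanned by the spaces of its detours.

Let $F'$ be one of these bundles, at the point $t'$. Let $U'$ be a proper subspace of $U(F')$ that is a sum of some of the spaces $W(\sigma',t')$. At most $D$ summands are needed, so there are at most $((2\kappa)^\nu+1)^D$ choices for $U'$. Let

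$$F''=\{\sigma'\in F'\mid W(\sigma',t')\not\subseteq U',\ \sigma'_v\ne\sigma_v\ \ \forall v\notin I\}.$$

By (i) and (ii), $|F''|\ge(\tfrac12-\nu/\kappa)|F'|\ge|F'|/4$.

A member $\sigma'\in F''$ gives a detour exactly when each label $\lambda(v,\sigma'_v)$, $v\notin I$, takes one prescribed value. That value depends only on $v$, $t$ and $t'$. Labels take their prescribed values independently, with probability $\theta=1/(B+1)\ge h^{-4}$. So the expected number of detours in $F''$ is $\mu=|F''|\theta^{\nu-|I|}$.

Let $\bar\Delta$ be the sum, over ordered pairs in $F''$ that agree somewhere outside $I$, of the probability that both give detours. Equal pairs are included. By (i),

$$\bar\Delta\le|F''|\,|F'|\,\theta^{2(\nu-|I|)}\sum_{J\ne\emptyset}(\kappa\theta)^{-|J|}\le4\mu^2\Big[\big(1+\tfrac1{\kappa\theta}\big)^\nu-1\Big]\le\frac{8\mu^2}{h^4}.$$

Janson's inequality (Janson et al., 2000, Theorem 2.14) bounds the probability that $F''$ contains no detour by $\exp(-\mu^2/(2\bar\Delta))\le\exp(-h^4/16)$. There are $2^{O(h^3\log h)}$ choices of $(F',U')$. So, with probability at least $1-2^{-d}$, no such $U'$ contains the spaces of all detours in $F'$. These spaces then span $U(F')$.

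The three failure probabilities sum to at most $3\cdot2^{D-d}$. □

**Lemma 3.** *Suppose that $M_{ab}$ has an $(r,D)$-factorization with $D+\log r\le d/4$. Then there are a choice of $(\sigma,t,\lambda)$, a set $\mathcal G$ containing at least half of all pairs $(\pi,\alpha)$, and vectors $\varphi_I(\pi,\alpha)$ and $\psi_I(p,\beta)$ for $|I|<d$, with the following properties. For all $(\pi,\alpha)\in\mathcal G$ and all $(p,\beta)$:*

1. *$\sum_I\langle\varphi_I(\pi,\alpha),\psi_I(p,\beta)\rangle=1$;*
2. *the term for $I$ is zero if $P(\sigma,t;\pi,\alpha)$ avoids $S(\sigma,t,\lambda;p,\beta)$ in the blocks of $I$; and*
3. *the concatenation $\varphi=(\varphi_I)_I$ has dimension $R\le h^{2d}/16$.*

*Proof.* For each $j$ and $(\pi,\alpha)$, apply Lemma 2 to the ranges of the matrices $Y_j(P(\sigma,t;\pi,\alpha))$. For a fixed $(\pi,\alpha)$, the probability of failure for some $j$ is at most $3r2^{D-d}\le1/2$. So we can fix $(\sigma,t,\lambda)$ such that at least half of the pairs $(\pi,\alpha)$ succeed for all $j$. Let $\mathcal G$ be the set of these pairs, and let $I_j(\pi,\alpha)$ be the sets given by Lemma 2. These sets do not depend on $(p,\beta)$.

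Write $P=P(\sigma,t;\pi,\alpha)$ and $S=S(\sigma,t,\lambda;p,\beta)$. Suppose that $P$ avoids $S$ in the blocks of $I=I_j(\pi,\alpha)$. Every $I$-detour then gives a path $P'$ with $|P'\cap S|=1$, so $M_{ab}(P',S)=0$. All terms of the factorization are nonnegative, so $\langle Y_j(P'),Z_j(S)\rangle=0$. Thus the range of $Y_j(P')$ lies in the null space of $Z_j(S)$. By Lemma 2, so does the range of $Y_j(P)$, and hence $\langle Y_j(P),Z_j(S)\rangle=0$.

Now consider the identity

$$1=\sum_v|P\cap S\cap\text{block }v|-\sum_I\sum_j\big\langle\mathbf 1[I_j(\pi,\alpha)=I]\,Y_j(P),\,Z_j(S)\big\rangle.$$

Each term of the first sum is an inner product of characteristic vectors, which we assign to $I=\{v\}$. Grouping all terms by $I$ gives properties 1 and 2. Finally, $\nu\le0.6h^2$ gives

$$R\le n+rD^2\nu^d\le n+d^2\,(0.6\cdot2^{1/4})^d\,h^{2d}\le h^{2d}/16.\qquad\square$$

### 3.3 Passing to Low Degree

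Next we choose $p$ and $\beta$. A vector-valued function of variables indexed by the nodes has *degree less than $d$* if it is a sum of functions that each depend on fewer than $d$ variables. An *affine combination* has coefficients that sum to one, and they may be negative.

Let $\Gamma=\{*,0,\dots,B-1\}$. Relative to $p$, the point $\pi_v$ has *type* $*$ if $\pi_v=p_v$. It has type $j$ if $\pi_v-p_v$ is a nonzero multiple of $(1,j)$. We say that $\pi$ has type $\tau\in\Gamma^\nu$ if each $\pi_v$ has type $\tau_v$.

**Lemma 4.** *Let $\mathcal G$ and $\varphi$ be as in Lemma 3. There are a point $p$ and a set $\mathcal G_0$ containing at least $3/8$ of all $\alpha$ with the following property. For each $\alpha\in\mathcal G_0$, there is a function $\Phi(\alpha;\cdot):\Gamma^\nu\to\mathbb R^R$ of degree less than $d$ such that $\Phi(\alpha;\tau)$ is an affine combination of the vectors $\varphi(\pi,\alpha)$ with $(\pi,\alpha)\in\mathcal G$ and $\pi$ of type $\tau$.*

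*Proof.* An *$s$-flat* is a product of $\nu$ subsets of $\mathbb F_q^2$, of which $s$ are lines with directions $(1,j)$, $0\le j<B$, and the rest are single points. The number of $s$-flats is at most

$$\nu^s(Bq)^sq^{2(\nu-s)}\le h^{-2s}q^{2\nu}.$$

Fix $\alpha$, and consider real weights $\omega(\pi)$ supported on $\{\pi\mid(\pi,\alpha)\in\mathcal G\}$. Require that $\omega$ sum to zero on every 1-flat, and that $\omega(\pi)\varphi(\pi,\alpha)$ sum to zero on every $d$-flat. These are at most

$$(h^{-2}+Rh^{-2d})\,q^{2\nu}\le q^{2\nu}/8$$

homogeneous linear equations. So at most $q^{2\nu}/8$ of the variables are zero in every solution. Hence, for at least $3/8$ of all pairs $(p,\alpha)$, some solution has $\omega(p)=1$. By averaging, fix $p$ so that this holds for a set $\mathcal G_0$ of at least $3/8$ of all $\alpha$.

For $\alpha\in\mathcal G_0$, take such a solution. With $\operatorname{supp}\tau=\{v\mid\tau_v\ne*\}$, define

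$$\Phi(\alpha;\tau)=(-1)^{|\operatorname{supp}\tau|}\sum_{\pi\text{ of type }\tau}\omega(\pi)\varphi(\pi,\alpha).$$

For $U\subseteq\operatorname{supp}\tau$, let $L(U,\tau)$ be the flat through $p$ that has the line of direction $(1,\tau_v)$ at each $v\in U$ and single points elsewhere. Inclusion-exclusion gives

$$\Phi(\alpha;\tau)=\sum_{U\subseteq\operatorname{supp}\tau}(-1)^{|U|}\sum_{\pi\in L(U,\tau)}\omega(\pi)\varphi(\pi,\alpha).$$

The term for $U$, taken as zero when $U\not\subseteq\operatorname{supp}\tau$, depends only on $(\tau_v)_{v\in U}$. It vanishes if $|U|\ge d$, because $L(U,\tau)$ is then a disjoint union of $d$-flats. So the degree is less than $d$.

If $\varphi$ is replaced by the constant 1, the equations for 1-flats eliminate every term except $U=\emptyset$. Thus the coefficients sum to $\omega(p)=1$. □

A *selection* $\xi$ chooses $\xi_v\in\{*\}\cup\mathrm{out}(v)$ for each node $v$. Relative to $(p,\beta)$, the pair $(\pi,\alpha)$ *realizes* $\xi$ at $v$ if the following hold:

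- $\alpha_e=\beta_e$ for every $e\in\mathrm{out}(v)$ with $e\ne\xi_v$;
- if $\xi_v=*$, then $\pi_v$ has type $*$; and
- if $\xi_v=e$, then $\alpha_e>\beta_e$ and $\pi_v$ has type $eh^2+\operatorname{lead}(\alpha_e,\beta_e)$.

The next lemma uses the fact that the digits range over far more values than the dimension of the factorization.

**Lemma 5.** *With $p$ as in Lemma 4, there are a vector $\beta$ and a function $\Psi(\xi)\in\mathbb R^R$ of degree less than $d$ with the following property. For every selection $\xi$, the vector $\Psi(\xi)$ is an affine combination of the vectors $\varphi(\pi,\alpha)$ over pairs $(\pi,\alpha)\in\mathcal G$ that realize $\xi$ at every node.*

*Proof.* We replace the variables $\tau_v$ by the variables $\xi_v$, one node at a time. Each variable takes at most $B+1$ values. So, at every stage, the $\mathbb R^R$-valued functions of degree less than $d$ form a space of dimension at most

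$$R':=R\,(\nu(B+1))^d=2^{O(h\log h)}.$$

After a set $C$ of nodes has been processed, we maintain the following invariant.

- The values $\beta_e$ are fixed for the arcs leaving $C$.
- There is a set $\mathcal G_C$ of vectors $\alpha'$, indexed by the remaining arcs, whose density is at least $3/8-2|C|(R'+1)/N$.
- Each $\alpha'\in\mathcal G_C$ has a function $\Phi_C(\alpha';\cdot)$ of degree less than $d$ in the variables $(\xi_v)_{v\in C}$ and $(\tau_v)_{v\notin C}$.
- Every value of this function is an affine combination of vectors $\varphi(\pi,\alpha)$ with $(\pi,\alpha)\in\mathcal G$. Here $\alpha$ extends $\alpha'$, the pair realizes $\xi$ at each node of $C$, and $\pi_v$ has type $\tau_v$ for $v\notin C$.

Lemma 4 gives the invariant for $C=\emptyset$. Now take $v\notin C$. If $v$ is in the bottom row, simply set $\tau_v=*$. Otherwise, let $\mathrm{out}(v)=\{e,e'\}$.

Call $\alpha'\in\mathcal G_C$ *$e$-good* if the function $\Phi_C(\alpha';\cdot)$ is an affine combination of the functions at points of $\mathcal G_C$ obtained from $\alpha'$ by increasing coordinate $e$. On a line parallel to coordinate $e$, the functions at the points that are not $e$-good are affinely independent. Otherwise, the smallest point involved in a dependence would be $e$-good. So each line contains at most $R'+1$ such points. The same holds for $e'$.

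Discard the points that are not both $e$-good and $e'$-good. The density drops by at most $2(R'+1)/N$. By averaging, fix the two coordinates to values $(\beta_e,\beta_{e'})$ without lowering the density further. The remaining vectors form $\mathcal G_{C\cup\{v\}}$.

For a remaining point $\alpha'$, write

$$\Phi_C(\alpha';\cdot)=\sum_{s>\beta_e}c_s\,\Phi_C(\alpha^s;\cdot),\qquad\sum_sc_s=1,$$

where $\alpha^s\in\mathcal G_C$ is $\alpha'$ with coordinate $e$ changed to $s$. Let $j_s=eh^2+\operatorname{lead}(s,\beta_e)$. Define the new function to be

$$\Phi_C(\alpha';\tau_v=*)\ \text{ at }\xi_v=*,\qquad\qquad\sum_sc_s\,\Phi_C(\alpha^s;\tau_v=j_s)\ \text{ at }\xi_v=e,$$

and define it in the same way at $\xi_v=e'$. Its values are affine combinations of the required kind.

It remains to check the degree. The value at $\xi_v=e$ minus the value at $\xi_v=*$ is

$$\sum_sc_s\big[\Phi_C(\alpha^s;\tau_v=j_s)-\Phi_C(\alpha^s;\tau_v=*)\big].$$

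In each bracket, the summands that do not involve $\tau_v$ cancel. So the difference has degree less than $d-1$ in the other variables, and likewise for $e'$. The new function therefore has degree less than $d$.

When all nodes have been processed, the density is at least $3/8-2\nu(R'+1)/N>0$. No arcs remain, so the set consists of the empty vector. Its function is $\Psi$. □

### 3.4 The Pebbling Contradiction

We use the following theorem of Cook (1974). Suppose that a pebble may be placed on a node whenever all of its children carry pebbles, and that pebbles may be removed at any time. Starting from no pebbles, any sequence of moves that pebbles the apex of the pyramid with $h$ rows has at least $h$ pebbles present at some moment.

*Proof of Theorem 3.* Suppose that such a factorization exists. Fix $\sigma,t,\lambda,p,\beta$ and $\Psi=(\Psi_I)_I$ as in Lemmas 3 to 5. Introduce a variable $g_v\in\{0,1\}$ for each node other than the apex, and put $g_{\mathrm{apex}}=0$. Define

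$$\operatorname{viol}_v(g)=(1-g_v)\prod_{c\text{ child of }v}g_c.$$

Let $\xi(g)$ select, at each node $v$, the first arc that leads to a child $c$ with $g_c=0$. If there is no such arc, let $\xi(g)_v=*$.

We claim that if $(\pi,\alpha)$ realizes $\xi(g)$ at every node and $\operatorname{viol}_v(g)=0$, then $P(\sigma,t;\pi,\alpha)$ avoids $S(\sigma,t,\lambda;p,\beta)$ in block $v$.

In the first case, suppose that $\xi(g)_v=e$. Arcs entering $v$ have smaller numbers than $e$, and $\alpha$ agrees with $\beta$ on the other arc leaving $v$. By (2), the numbers $z_v(t,\alpha)$ and $y_v$ agree in all digits above $e$. Since $\alpha_e>\beta_e$, we have $z_v(t,\alpha)>y_v$, and their leading differing bit is $eh^2+\operatorname{lead}(\alpha_e,\beta_e)$. This is the level of the lane that the path uses, so the path survives.

In the other case, $\xi(g)_v=*$. Every child $c$ then has $g_c=1$, so $\operatorname{viol}_v(g)=0$ forces $g_v=1$. Thus $v$ is not the apex, and no selected arc enters $v$. Hence $z_v(t,\alpha)=y_v$, and the lane is exact. This proves the claim.

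Now let $f_I(g)=\langle\Psi_I(\xi(g)),\psi_I(p,\beta)\rangle$. Each $\xi(g)_v$ depends on at most two variables, so $f_I$ is a multilinear polynomial of degree at most $2(d-1)$. The combinations in Lemma 5 are affine, so Lemma 3 gives $\sum_If_I=1$. By the claim and Lemma 3, $f_I(g)=0$ whenever $\operatorname{viol}_v(g)=0$ for all $v\in I$. Therefore, on all 0-1 points,

$$1=\sum_If_I\Big(1-\prod_{v\in I}(1-\operatorname{viol}_v)\Big)=\sum_I\sum_{v\in I}\operatorname{viol}_v\cdot f_I\prod_{u\in I,\ u<v}(1-\operatorname{viol}_u). \tag{3}$$

The multiplier of each $\operatorname{viol}_v$ has degree at most $5d-3$.

Call a set of non-apex nodes *reachable* if it can be obtained from $\emptyset$ by repeatedly adding or removing a node whose children are all present, without ever holding more than $5d$ nodes. Since $5d+1<h$, Cook's theorem shows that no reachable set contains both children of the apex.

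Write $g_U=\prod_{v\in U}g_v$, and define a linear functional on multilinear polynomials by $\mathcal E(g_U)=\mathbf 1[U\text{ is reachable}]$. Let $|U|\le5d-3$, and let $U'$ be $U$ together with the children of $v$. If $v$ is not the apex, then

$$\mathcal E(\operatorname{viol}_v\cdot g_U)=\mathcal E(g_{U'})-\mathcal E(g_{U'\cup\{v\}})=0,$$

because the two sets are equal or differ by one legal move. If $v$ is the apex, then $\mathcal E(\operatorname{viol}_v\cdot g_U)=\mathcal E(g_{U'})=0$. Applying $\mathcal E$ to (3) gives $1=0$, a contradiction. □

**Remark 1.** *The zero lengths are not essential. Multiply all lengths by $n$, add 1 to each, and replace $k$ by $nk+n-1$. The short paths do not change.*

### 3.5 Consequences

Consider the problem of finding a cheapest short $a,b$-path. With 0-1 costs, it is solvable in polynomial time for arbitrary binary lengths: for each vertex and each cost value, compute the least length that attains it. No small linear program does the same for all cost vectors at once.

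**Corollary 1.** *Let $Q\subseteq[0,1]^V$ contain the characteristic vectors of the short $a,b$-paths of $G_h$. Suppose that, for every 0-1 cost vector, the minimum over $Q$ equals the least cost of a short $a,b$-path. Then every $(r,D)$-formulation of $Q$ has $D+\log r=\Omega(n^{1/32})$. The same holds with edge variables and edge costs.*

*Proof.* Taking the characteristic vector of a separator $S$ as the cost shows that $x(S)\ge1$ is valid for $Q$. The proof of Lemma 1 then gives an $(r+1,D)$-factorization of $M_{ab}$, and Theorem 3 applies.

For the edge version, orient $G_h$ from $a$ to $b$. The separators used in the proof of Theorem 3 contain only gates and middle vertices, each of which has one entering edge. Replacing these vertices by their entering edges leaves the entries of the matrix unchanged. □

**Corollary 2.** *On $G_h$, every monotone Boolean formula that decides whether a vertex set contains a short $a,b$-path has size $2^{\Omega(n^{1/32})}$.*

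*Proof.* We follow Hrubeš (2012). A monotone formula with $s$ leaves partitions the pairs $(P,S)$ into at most $s$ rectangles, each labeled by a vertex $v^*$ that lies in $P\cap S$ throughout the rectangle (Karchmer and Wigderson, 1990). On that rectangle, $M_{ab}=\sum_{v\ne v^*}\mathbf 1[v\in P]\mathbf 1[v\in S]$. This gives an $(sn,1)$-factorization. □

In contrast, monotone formulas of size $n^{O(\log n)}$ exist for hop-based distances, by repeated squaring. They also exist for a single knapsack constraint (Beimel and Weinreb, 2006).

## 4 The Semidefinite Formulation

In this section, we prove Theorem 2. Fix nonadjacent vertices $a,b$ and write $M=M_{ab}$.

We may assume that the lengths and $k$ are integers with $O(m\log m)$ bits. Indeed, consider the system in nonnegative unknowns $(w',k')$ that requires $w'(P)\le k'$ for each short path and $w'(P)\ge k'+1$ for every other path. A multiple of $(w,k)$ is feasible, and the coefficients lie in $\{0,\pm1\}$. Clearing the denominators of a vertex gives such an integer solution, with the same matrix $M$.

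Let $\mathcal N$ be the class of matrices, indexed by $(P,S)$, that are sums of $2^{O(\log^3n)}$ nonnegative rank-one matrices. The class is closed under nonnegative combinations of $2^{O(\log^3n)}$ members and under entrywise products of a constant number of members. All products below are entrywise.

Think of one player, Alice, as holding $P$, and another, Bob, as holding $S$. Each leaf of a deterministic protocol between them is a rectangle. So a nonnegative function that they can compute with $O(\log^3n)$ bits belongs to $\mathcal N$.

### 4.1 Finding a Crossing by Hashing

The players can usually find a vertex of $P\cap S$ quickly. We need the bound on their failure rate to have a small factorization of its own.

**Lemma 6.** *Let $\varepsilon=1/(2n^2+1)$. There are $2^{O(\log^2n)}$ deterministic protocols, each using $O(\log^3n)$ bits and either returning a vertex of $P\cap S$ or declaring failure, such that the fraction $F(P,S)$ of failing protocols satisfies $\varepsilon-F\in\mathcal N$.*

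*Proof.* Take $\ell$ and $\delta$ as in Proposition 1. Alice holds $X_v=2\ell(v)+1$, with $X_v=1$ for $v\notin P$. Bob holds $X'_v=2\delta(v)$. A vertex of $P$ is early exactly when $X_v<X'_v$. Write these numbers as strings of $J=2^\gamma=n^{O(1)}$ bits, most significant bit first.

Let $\rho$ be a prime between $nJ^2\gamma/\varepsilon$ and twice that number. Identify the bit positions with $\{0,1\}^\gamma$. For $0\le j<J$, let $\Delta_{v,j}$ be the multilinear polynomial over $\mathbb F_\rho$ that equals the difference of the bits of $X_v$ and $X'_v$ at each of the first $j$ positions, and equals zero at the other positions. It is a polynomial known to Alice minus a polynomial known to Bob. So the players can evaluate it at any point with $O(\log n)$ bits.

There is one protocol for each $\omega\in\mathbb F_\rho^\gamma$.

*Comparing at a vertex.* Since $\Delta_{v,0}=0$, binary search finds a position $j$ with $\Delta_{v,j-1}(\omega)=0$ and either $j=J$ or $\Delta_{v,j}(\omega)\ne0$. In both cases, $X_v$ and $X'_v$ differ in position $j$; for $j=J$ this holds by parity. The players declare $v$ early if $X_v$ has a 0 there. This takes $O(\log^2n)$ bits.

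At $a$ and $b$, Alice knows $X'_v$, so she announces the true first difference instead. Thus $b$ is declared early and $a$ is not.

*Searching the path.* Binary search along $P$ finds consecutive vertices $u,v$ such that $u$ is declared not early, through some position $i$, and $v$ is declared early, through some position $j$. If $u$ or $v$ belongs to $S$, the players return it. Otherwise the protocol fails, and

$$X'_v-X'_u\le2w_{uv}=X_v-X_u.$$

*Explaining a failure.* Let $\Theta_i(X)$ be the number formed by the first $i-1$ bits of $X$, followed by a 1 and then zeros. The declared bits give

$$\Theta_i(X_u)\le X_u,\qquad \Theta_i(X'_u)>X'_u,\qquad \Theta_j(X_v)>X_v,\qquad \Theta_j(X'_v)\le X'_v.$$

Hence

$$\Theta_j(X_v)-\Theta_i(X_u)>2w_{uv}>\Theta_j(X'_v)-\Theta_i(X'_u).$$

So a predicate of the two prefixes holds for Alice's strings and fails for Bob's. It involves only addition and comparison, so it has a Boolean formula of depth $O(\log J)$. By descending this formula (Karchmer and Wigderson, 1990), the players find a position in one of the two prefixes at which their strings differ.

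They now know a polynomial $\Delta$, either $\Delta_{u,i-1}$ or $\Delta_{v,j-1}$, and a point $\zeta\in\{0,1\}^\gamma$ with $\Delta(\zeta)\ne0=\Delta(\omega)$. Let $\zeta^s$ be $\zeta$ with its first $s$ coordinates replaced by those of $\omega$. Before declaring failure, they find an index $s$ with

$$\Delta(\zeta^{s-1})\ne0=\Delta(\zeta^s). \tag{4}$$

The whole protocol uses $O(\log^3n)$ bits.

*Bounding the failure rate.* Let $\iota$ range over the $nJ^2\gamma$ choices of a polynomial $\Delta_{v,j}$, a point $\zeta$ and an index $s$. Let $H_{\omega,\iota}(P,S)$ indicate the event (4). Each of these indicators belongs to $\mathcal N$. At every failing leaf, one known indicator equals 1. Splitting by leaves and omitting that indicator shows that

$$\sum_\iota H_{\omega,\iota}-\mathbf 1[\text{protocol }\omega\text{ fails}]\in\mathcal N. \tag{5}$$

Next fix $\iota$ and all coordinates of $\omega$ except $\omega_s$. As $\omega_s$ varies, $\zeta^s$ runs along a line through the fixed point $\zeta^{s-1}$, and $\Delta$ is affine on this line. So (4) holds for at most one value of $\omega_s$. Two evaluations of $\Delta$ determine whether such a value exists. Thus $1-\sum_{\omega_s}H_{\omega,\iota}\in\mathcal N$, and averaging gives

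$$1/\rho-\mathbb E_\omega H_{\omega,\iota}\in\mathcal N. \tag{6}$$

Add the average of (5) to the sum of (6) over $\iota$. This gives $nJ^2\gamma/\rho-F\in\mathcal N$, and $nJ^2\gamma/\rho\le\varepsilon$. □

### 4.2 Removing the Error

*Proof of Theorem 2.* Let $\chi_v=\mathbf 1[v\in P\cap S]$ and $c=\sum_v\chi_v$, so that $M=c-1$. Put

$$C=\sum_{u<v}\chi_u\chi_v=cM/2.$$

The matrices $C$, $F$ and $n-c=\sum_v(1-\chi_v)$ all belong to $\mathcal N$.

At a leaf that returns $v^*$, we have $M=\sum_{v\ne v^*}\chi_v$. At a failing leaf, we have $M+1=\sum_v\chi_v$. Averaging over the protocols shows that $(1-F)M\in\mathcal N$ and $M+F\in\mathcal N$. Consequently,

$$(1-F)\Big(M-\frac{2C}n\Big)=(1-F)M\cdot\frac{n-c}n\in\mathcal N, \tag{7}$$

and, by Lemma 6,

$$M+\varepsilon=(M+F)+(\varepsilon-F)\in\mathcal N. \tag{8}$$

In particular, $2M+1\in\mathcal N$. Two identities, both checked by expanding, finish the argument:

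$$M+4nC=M^2(2M+1)+C\,\big(4(n-c)+6\big), \tag{9}$$

$$M=(1-F)\Big(M-\frac{2C}n\Big)+F\,(M+4nC)+\Big(\frac2n+4n\Big)(\varepsilon-F)\,C. \tag{10}$$

Substitute (9) into (10), and use (7) and Lemma 6. We obtain

$$M=N_1+M^2N_2\qquad\text{with }N_1,N_2\in\mathcal N.$$

Finally, $M(P,S)=\langle\mathbf p,\mathbf s\rangle$, where $\mathbf p,\mathbf s\in\mathbb R^{n+1}$ are the characteristic vectors of $P$ and $S$ extended by $1$ and $-1$, respectively. For each nonnegative rank-one term $f(P)g(S)$ of $N_2$,

$$f(P)g(S)M(P,S)^2=\big\langle f(P)\,\mathbf p\mathbf p^{\top},\ g(S)\,\mathbf s\mathbf s^{\top}\big\rangle.$$

So $M$ has a $(2^{O(\log^3n)},n+1)$-factorization, and Lemma 1 applies. □

**Remark 2.** *By (8) and the proof of Lemma 1, a linear formulation of size $2^{O(\log^3n)}$ enforces every inequality (1) up to an additive $\varepsilon$. Enlarging $\rho$ gives the same conclusion for any inverse-polynomial $\varepsilon$. So Theorem 3 cannot be proved by an argument that tolerates such a shift of the slack matrix.*

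## 5 Conclusion

We have shown that the exponential size of the cut-like formulation is unavoidable under general edge lengths, for any linear or second-order cone model of at least equal strength. This holds already on series-parallel graphs. It supports the practice of generating length-bounded cuts on demand, and it explains why the layered formulations have no polynomial-size counterpart for binary lengths. Semidefinite blocks of order $n+1$ reduce the size to quasi-polynomial, while blocks of order $o(n^{1/32})$ do not.

Two questions remain. First, is there a cut-strong semidefinite formulation of polynomial size? Second, what is the right exponent in Theorem 1? We have not tried to optimize it. In particular, our graphs force size only $2^{\Omega((\log k)^{1/4})}$ in terms of $k$, whereas Proposition 1 is polynomial in $k$.
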